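# A short proof of the radial optimality criteria for bilevel problems with a discrete lower level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bilevel problems whose lower level minimizes a differentiable, strongly convex function, perturbed linearly by the parameter, over a uniformly discrete set. The upper level has a convex feasible set and an objective that is continuously differentiable in the parameter. For this class, Fanghänel obtained necessary and sufficient conditions for local optimistic and pessimistic solutions in terms of the radial-directional derivative and the radial subdifferential. We derive these conditions, under the same assumptions, from one elementary fact: although the solution functions may be discontinuous, the remainder in their radial expansion is uniform in the direction. The sufficient conditions are also shown to imply linear growth.

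**Key words:** Bilevel programming, discrete lower level, optimality conditions, radial-directional derivative, radial subdifferential.

## 1 Introduction

In a bilevel problem, the upper level objective is evaluated at a solution of a parametric lower level problem [3]. If there are several such solutions, choosing the best or the worst one gives the optimistic or the pessimistic solution function $\phi$. With a discrete lower level, both functions can jump. Recht's radial-directional derivative [12] is suited to this situation, and Dempe and Unger [5] used it for generalized $PC^1$-functions.

Fanghänel [6] developed optimality criteria of this kind for the problem stated in Section 2. The main result of [6] consists of a necessary and a sufficient condition connected with the radial subdifferential (Theorems 15 and 16 there). These rest on two criteria using the radial-directional derivative (Theorems 9 and 11 there). The proof studies support sets and their contingent cones, obtains the derivative from quasidifferential calculus, and uses a sum rule for normal cones. Its central step, sufficiency, takes two different subsequence arguments, one for each solution function.

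We prove all four criteria from the expansion
$$\phi(y^0+h)=\phi(y^0;h)+d\phi_{y^0}(h)+o(\|h\|).$$
Along a fixed ray, this is just the definition of the radial-directional derivative. It holds uniformly because, near $y^0$, the lower level solution set depends only on the direction of $h$ and lies in a fixed finite set. The error is therefore bounded by the largest of finitely many Taylor remainders. Sufficiency becomes a direct estimate, common to both solution functions, and necessity takes one separation. No result of [6] is assumed.

Several ingredients are known. Lemmas 1 and 2 rearrange arguments from [6, Lemmas 1, 2, 5 and 13]. The derivative formula adapts the classical rule for a finite maximum [2]. The proof of necessity follows the pattern of John [9] and of Mangasarian and Fromovitz [10]. For locally Lipschitz functions, a directional expansion with uniform remainder is Robinson's B-differentiability [13]. Linear growth is deduced from first order information in [8] for continuous piecewise smooth functions, and in [11, Proposition 2.7] for Hadamard directionally differentiable functions. Neither class contains $\phi$ in general. Our contribution is to observe that the uniform remainder survives the jumps of $\phi$, and that it replaces most of the apparatus of [6].

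Further work on discrete lower levels can be found in [4, 7], and a region by region test for optimistic solutions of a different model in [1, Proposition 3.3]. We know of no earlier proof of the four criteria simpler than that of [6], although the texts of [4, 7] were not available to us for comparison.

Section 2 states the problem, and Section 3 describes the lower level solutions. The expansion is proved in Section 4. Section 5 contains the criteria using the derivative, and Section 6 the main result, Theorems 7 and 8.

Gradients are row vectors, and $\|\cdot\|$ is the Euclidean norm. We write "ri" for the relative interior and "cone" for the set of nonnegative linear combinations.

## 2 The bilevel problem and its solution functions

The problem is
$$\min\{g(x,y):\ y\in Y,\ x\in\Psi_D(y)\},\qquad \Psi_D(y)=\operatorname{Argmin}\{f(x,y):\ x\in S_D\}.\tag{1}$$
The following assumptions are those of [6]. They are in force in every statement below.

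1. The set $Y\subseteq\mathbb R^n$ is closed and convex and has interior points.
2. We have $f(x,y)=F(x)-y^\top x$, where $F$ is differentiable and, for some $\theta>0$,
$$F(z)\ge F(x)+\nabla F(x)(z-x)+\theta\|z-x\|^2\qquad\forall x,z\in\mathbb R^n.$$
3. Each function $g(x,\cdot)$ is continuously differentiable.
4. The set $S_D\subseteq\mathbb R^n$ is nonempty, and the distances between its distinct points have a positive lower bound.

The optimistic and the pessimistic solution function are
$$\phi_o(y)=\min_{x\in\Psi_D(y)}g(x,y),\qquad \phi_p(y)=\max_{x\in\Psi_D(y)}g(x,y).$$
The letter $\phi$ denotes either of them, and "ext" denotes the corresponding operation, min or max.

We fix $y^0\in Y$ and mostly omit it from the notation. Put
$$A=\Psi_D(y^0),\qquad A(r)=\operatorname{Argmax}\{r^\top x:\ x\in A\}\quad(r\in\mathbb R^n).$$
For $x\in A$ let
$$a_x=g(x,y^0),\qquad b_x=\nabla_yg(x,y^0)^\top,$$
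$$T_x=\{r:\ x\in A(r)\}=\{r:\ (z-x)^\top r\le0\ \ \forall z\in A\},\qquad N_x=\operatorname{cone}\{z-x:\ z\in A\}.$$
The cone of feasible directions, the contingent cone and the normal cone of $Y$ at $y^0$ are
$$\mathbb T_Y=\{t(y-y^0):\ t\ge0,\ y\in Y\},\qquad T_Y=\operatorname{cl}\mathbb T_Y,\qquad N_Y=\{s:\ s^\top r\le0\ \ \forall r\in T_Y\}.$$
Finally, let
$$I=\{x\in A:\ a_x=\phi(y^0)\},\qquad \bar I=\{x\in I:\ \operatorname{ri}T_x\cap\operatorname{ri}T_Y\ne\emptyset\}.$$
In [6], the sets $T_x$ and $I$ are introduced differently. Remark 1 verifies that the definitions agree.

## 3 The sets $\Psi_D(y)$ near a given point

**Lemma 1.** *The set $A$ is nonempty and finite, and $\Psi_D(y^0+h)=A(h)$ for all $h$ in a neighborhood of $0$.*

*Proof.* Fix $\bar x\in S_D$ and let $c=\|\nabla F(\bar x)^\top-y^0\|+1$. For $\|h\|\le1$, strong convexity gives
$$f(x,y^0+h)-f(\bar x,y^0+h)\ge\theta\|x-\bar x\|^2-c\|x-\bar x\|.$$
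Thus every point of $S_D$ outside the finite set $B=\{x\in S_D:\ \|x-\bar x\|\le c/\theta\}$ is strictly worse than $\bar x$. Hence $\emptyset\ne\Psi_D(y^0+h)\subseteq B$.

At $h=0$, the points of $B\setminus A$ are strictly worse than those of $A$. These finitely many strict inequalities persist for small $h$, so it suffices to minimize over $A$. There $f(x,y^0+h)=f(x,y^0)-h^\top x$, and the first term does not depend on $x$. □

The proof does not use $y^0\in Y$, so $\phi$ is well defined on all of $\mathbb R^n$.

**Lemma 2.** *For every $x\in A$ we have $\operatorname{ri}T_x=\operatorname{int}T_x=\{r:\ A(r)=\{x\}\}\ne\emptyset$.*

*Proof.* Since $A$ is finite, $\operatorname{int}T_x$ is described by the strict inequalities $(z-x)^\top r<0$ for $z\in A\setminus\{x\}$. These say that $A(r)=\{x\}$. They hold for $r=\nabla F(x)^\top-y^0$, because
$$0=f(z,y^0)-f(x,y^0)\ge(z-x)^\top r+\theta\|z-x\|^2\qquad\forall z\in A.$$
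So the interior is nonempty and equals the relative interior. □

## 4 The radial-directional derivative and a uniform expansion

**Definition 1** ([12, 6]). *The radial limit and the radial-directional derivative of $\phi$ at $y^0$ in direction $r\in\mathbb R^n$ are*
$$\phi(y^0;r)=\lim_{t\downarrow0}\phi(y^0+tr),\qquad d\phi_{y^0}(r)=\lim_{t\downarrow0}\frac{\phi(y^0+tr)-\phi(y^0;r)}{t}.$$

**Theorem 3.** *Both limits exist for every $r$, and*
$$\phi(y^0;r)=\operatorname*{ext}_{x\in A(r)}a_x,\qquad d\phi_{y^0}(r)=\operatorname{ext}\{b_x^\top r:\ x\in A(r),\ a_x=\phi(y^0;r)\}.\tag{2}$$
*Moreover, as $h\to0$ in $\mathbb R^n$,*
$$\phi(y^0+h)=\phi(y^0;h)+d\phi_{y^0}(h)+o(\|h\|).\tag{3}$$

*Proof.* Define
$$p(h)=\operatorname*{ext}_{x\in A(h)}a_x,\qquad q(h)=\operatorname{ext}\{b_x^\top h:\ x\in A(h),\ a_x=p(h)\}.$$
Since $A$ is finite, all $h$ in some neighborhood of $0$ satisfy
$$a_x<a_z\ \Longrightarrow\ a_x+b_x^\top h<a_z+b_z^\top h\qquad\forall x,z\in A.$$
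For small $h$, this and Lemma 1 give, respectively,
$$p(h)+q(h)=\operatorname*{ext}_{x\in A(h)}(a_x+b_x^\top h),\qquad \phi(y^0+h)=\operatorname*{ext}_{x\in A(h)}g(x,y^0+h).$$
Two minima, or two maxima, over the same finite set differ by at most the largest difference of corresponding terms. Therefore
$$|\phi(y^0+h)-p(h)-q(h)|\le\max_{x\in A}|g(x,y^0+h)-a_x-b_x^\top h|=o(\|h\|).$$
For $t>0$ we have $A(tr)=A(r)$, so $p(tr)=p(r)$ and $q(tr)=tq(r)$. Taking $h=tr$ shows that $\phi(y^0;r)=p(r)$ and $d\phi_{y^0}(r)=q(r)$. This proves (2) and (3). □

In particular, the ordinary directional derivative exists in $[-\infty,+\infty]$:
$$D(r):=\lim_{t\downarrow0}\frac{\phi(y^0+tr)-\phi(y^0)}{t}=\begin{cases}+\infty&\text{if }\phi(y^0;r)>\phi(y^0),\\ d\phi_{y^0}(r)&\text{if }\phi(y^0;r)=\phi(y^0),\\ -\infty&\text{if }\phi(y^0;r)<\phi(y^0).\end{cases}\tag{4}$$
The function $D$ is positively homogeneous. It combines the conditions on the radial limit and on the derivative into one inequality.

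**Remark 1.** This remark serves only to match our notation with [6]. There, $T_x$ is defined as the contingent cone at $y^0$ of
$$Y_x=\{y:\ \|y-y^0\|<\epsilon,\ x\in\Psi_D(y),\ g(x,y)=\phi(y)\},$$
where $\epsilon>0$ is small. By Lemmas 1 and 2, near $y^0$ this set contains $y^0+\operatorname{int}T_x$ and is contained in $y^0+T_x$. The closed convex cone $T_x$ is the closure of its nonempty interior, so the two definitions agree.

The set $I$ is defined in [6] to consist of those $x\in A$ for which there are $r$ and $t_k\downarrow0$ with $\phi(y^0;r)=\phi(y^0)$ and $y^0+t_kr\in Y_x$. For such an $x$, passing to the limit in $g(x,y^0+t_kr)=\phi(y^0+t_kr)$ gives $a_x=\phi(y^0)$. Conversely, if $a_x=\phi(y^0)$, then every $r\in\operatorname{int}T_x$ has the required properties.

## 5 Optimality criteria in terms of the radial-directional derivative

By (4), the following statement is [6, Theorem 9].

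**Theorem 4.** *If $y^0$ is a local minimizer of $\phi$ on $Y$, then $D(r)\ge0$ for all $r\in\mathbb T_Y$.*

*Proof.* By convexity, $y^0+tr\in Y$ for small $t>0$. Hence the quotient in (4) is nonnegative for small $t$. □

**Theorem 5.** *Suppose that one of the following conditions holds.*

1. *There is $\gamma>0$ such that $D(r)\ge\gamma$ for all unit vectors $r\in\mathbb T_Y$.*
2. *We have $\phi=\phi_o$, and $D(r)>0$ for all unit vectors $r\in T_Y$.*

*Then there is $\kappa>0$ such that*
$$\phi(y)\ge\phi(y^0)+\kappa\|y-y^0\|\qquad\text{for all }y\in Y\text{ near }y^0.\tag{5}$$
*In particular, $y^0$ is a strict local minimizer of $\phi$ on $Y$.*

*Proof.* Assume condition 1. Let $y\in Y$ and $h=y-y^0$. Then $h\in\mathbb T_Y$, so $D(h)\ge\gamma\|h\|$. We claim that, if $h$ is small,
$$\phi(y^0;h)+d\phi_{y^0}(h)\ge\phi(y^0)+\gamma\|h\|.\tag{6}$$
If $D(h)$ is finite, this follows from (4). If $D(h)=+\infty$, then by (2) the left side equals $a_x+b_x^\top h$ for some $x\in A$ with $a_x>\phi(y^0)$. These finitely many affine functions all exceed the right side on one neighborhood of $0$. This proves (6), and (3) gives (5) with $\kappa=\gamma/2$.

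It remains to see that condition 2 implies condition 1. Since $a_x\ge\phi_o(y^0)$ for all $x\in A$, formulas (2) and (4) give
$$D(r)=\min\{b_x^\top r:\ x\in I\cap A(r)\},\qquad\text{where }\min\emptyset=+\infty.$$
So for each $x\in I$, the function $r\mapsto b_x^\top r$ is positive on the compact, possibly empty, set $\{r\in T_x\cap T_Y:\ \|r\|=1\}$. As $I$ is finite, these functions have a common lower bound $\gamma>0$ on their respective sets. Condition 1 holds with this $\gamma$. □

Theorem 5 contains [6, Theorem 11]. By (4), the alternative hypotheses of that theorem say that $D=+\infty$, or that $D>\gamma$, on the unit vectors of $T_Y$. In the latter case $\gamma>0$ is required for $\phi_p$, and $\gamma=0$ for $\phi_o$.

## 6 Optimality criteria in terms of the radial subdifferential

**Definition 2** ([5, 6]). *The radial subdifferential $\partial_{rad}\phi(y^0)$ consists of all $v\in\mathbb R^n$ such that*
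$$\phi(y^0)+v^\top r\le\phi(y^0;r)+d\phi_{y^0}(r)$$
*for every $r\in\mathbb R^n$ with $\phi(y^0;r)\le\phi(y^0)$.*

**Lemma 6.** *We have $\partial_{rad}\phi(y^0)=\{v:\ v^\top r\le D(r)\ \ \forall r\in\mathbb R^n\}$.*

*Proof.* If $\phi(y^0;r)<\phi(y^0)$ for some $r$, then the inequality of Definition 2 fails at $tr$ for small $t>0$, and $D(r)=-\infty$. Both sets are then empty. Otherwise, (4) shows that they are defined by the same inequalities. □

The next two theorems give the main result of [6], Theorems 15 and 16 there.

**Theorem 7.** *Let $\phi$ be either solution function of (1), and let $y^0$ be a local minimizer of $\phi$ on $Y$. Then*
$$0\in\bigcap_{x\in\bar I}\left[N_Y+N_x+\nabla_yg(x,y^0)^\top\right].$$
*If, moreover, $y^0\in\operatorname{int}Y$, then $0\in\partial_{rad}\phi(y^0)$.*

We use two textbook facts [14, Corollary 11.4.2 and Theorem 14.1]. First, if $P$ and $C$ are disjoint nonempty closed convex sets in $\mathbb R^n$ and $P$ is compact, then $\max_{w\in P}r^\top w<\inf_{w\in C}r^\top w$ for some $r$. Second, a nonempty closed convex cone is the polar of its polar. In particular, $T_Y=\{r:\ s^\top r\le0\ \ \forall s\in N_Y\}$.

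*Proof.* If $y^0\in\operatorname{int}Y$, then $\mathbb T_Y=\mathbb R^n$, and the last assertion follows from Theorem 4 and Lemma 6.

For the first assertion, fix $x\in\bar I$. Let $P$ be the convex hull of $b_x$ and the vectors $z-x$ with $z\in A\setminus\{x\}$. Suppose that $P$ does not meet the cone $-N_Y$, and let $r$ separate them as above. A linear function that is bounded below on a cone has infimum $0$ there. Hence $r\in T_Y$ and
$$b_x^\top r<0,\qquad (z-x)^\top r<0\quad\forall z\in A\setminus\{x\}.$$
These inequalities survive a small perturbation of $r$, so we may take $r\in\mathbb T_Y$. Then $A(r)=\{x\}$. Since $x\in I$, formulas (2) and (4) give $D(r)=b_x^\top r<0$, contrary to Theorem 4.

Thus there are $s\in N_Y$ and nonnegative weights $\lambda,\lambda_z$ with sum $1$ such that
$$0=s+\lambda b_x+\sum_{z\in A\setminus\{x\}}\lambda_z(z-x).\tag{7}$$
Since $x\in\bar I$, Lemma 2 provides $\bar r\in T_Y$ with $(z-x)^\top\bar r<0$ for all $z\in A\setminus\{x\}$. If $\lambda=0$, the scalar product of (7) with $\bar r$ gives $0<0$. So $\lambda>0$, and division by $\lambda$ yields $0\in N_Y+N_x+b_x$. □

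**Example 1** (data from [6, Example 5]). The set $\bar I$ cannot be replaced by $I$. Let $S_D$ consist of $x^\pm=(\pm1,0)^\top$, and let
$$F(x)=\tfrac12\|x\|^2,\qquad g(x^+,y)=2\|y\|^2,\qquad g(x^-,y)=-2y_2,$$
$$Y=\{y:\ (y_1-1)^2+y_2^2\le1\},\qquad y^0=0.$$
Then $\phi(y)=2\|y\|^2$ on $Y$, so $y^0$ is a minimizer, and $I=\{x^+,x^-\}$. However, $N_Y+N_{x^-}+b_{x^-}=\mathbb R\times\{-2\}$ does not contain $0$.

**Theorem 8.** *Let $\phi$ be either solution function of (1). If*
$$0\in\operatorname{int}\left(\partial_{rad}\phi(y^0)+N_Y\right),$$
*then $y^0$ is a strict local minimizer of $\phi$ on $Y$, and (5) holds for some $\kappa>0$.*

*Proof.* The set $\partial_{rad}\phi(y^0)+N_Y$ contains a closed ball of some radius $\gamma>0$ about $0$. Given a unit vector $r\in\mathbb T_Y$, write $\gamma r=v+s$ with $v\in\partial_{rad}\phi(y^0)$ and $s\in N_Y$. By Lemma 6,
$$D(r)\ge v^\top r=\gamma-s^\top r\ge\gamma.$$
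Thus condition 1 of Theorem 5 holds. □
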